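\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm,bm}
\usepackage[margin=1.4in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\x}{\mathbf{x}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\En}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\T}{\mathcal{T}_\Omega}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\abar}{\overline{\alpha}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}

\title[Source Iteration for Linear Boltzmann Transport]{A Short Proof of the Error Bounds for Source Iteration in Linear Boltzmann Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this article we revisit source iteration for the upwind discontinuous Galerkin discretisation of the poly-energetic linear Boltzmann transport equation, with a non-negative scattering kernel and uniformly positive effective absorption. For this scheme Houston, Hubbard and Radley proved a contraction estimate and an \emph{a posteriori} solver error bound. We show that both follow, with the same constants, from a single inequality between consecutive errors. The coercivity theorem and the residual equation used in the original proof are not needed. The shorter argument also yields a stronger, telescoping form of the second bound. For bounded cross-sections, this implies geometric convergence at a rate independent of the discretisation, even when the poly-energetic scattering ratio exceeds one.
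\end{abstract}

\maketitle

\section{Introduction}

The linear Boltzmann transport equation describes particles which travel through a medium and are absorbed or scattered by it. Its solution depends on position, direction and energy, so discretisation leads to very large linear systems. The classical solver for these systems is \emph{source iteration}, in which the scattering term is evaluated at the previous iterate and only the transport operator is inverted; see \cite{AL} for a review.

For the undiscretised equation, convergence of source iteration was studied in $L_p$ by Egger and Schlottbom \cite{ES}. Blake, Graham, Scheben and Spence \cite{BGSS} showed that the mono-energetic iteration with heterogeneous cross-sections contracts in a weighted $L_2$-norm, by at least the scattering ratio. More recently, Ashby, Lukyanov and Pryer \cite{ALP} obtained contraction and \emph{a posteriori} estimates for charged-particle transport under a smallness condition on the scattering form. A contraction estimate for a mono-energetic discontinuous Galerkin scheme also appears in the study \cite{CEMP} of diffusion-synthetic acceleration.

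The work closest to ours is that of Houston, Hubbard and Radley \cite{HHR}, who treat the space-angle-energy discontinuous Galerkin finite element method (DGFEM) of \cite{HHRSW}. Their main result, \cite[Theorem~3]{HHR}, consists of a contraction estimate and a computable bound on the solver error, and the two parts are proved separately. For the first, the error equation of the transport form is tested with the error. For the second, they invoke the coercivity theorem of \cite{HHRSW} for the full Boltzmann form, derive a residual equation for that form, and estimate the scattering term again.

In this article, we show that the second argument can be dispensed with. Let $w$ and $v$ be two consecutive errors. In the notation of Section~\ref{sec:analysis}, the contraction estimate comes from the inequality
\[
\tn{v}_a^2\le \|w\|_\beta\,\|v\|_\gamma ,
\]
exactly as in \cite{HHR}. Our observation is that subtracting $\|v\|_\beta\|v\|_\gamma$ from both sides gives
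\[
\tn{v}_{DG}^2\le \big(\|w\|_\beta-\|v\|_\beta\big)\,\|v\|_\gamma ,
\]
from which the \emph{a posteriori} bound follows by the triangle inequality. Thus the whole theorem requires one error equation and one estimate of the scattering form.

The second inequality also says more than the original bound, since it controls the error by the \emph{decrease} of a weighted seminorm. For bounded cross-sections, we deduce geometric convergence from the standing assumption \eqref{eq:abar} alone. The condition on the scattering ratio in \cite[Corollary~4]{HHR} is then unnecessary. This use of a decreasing error functional is in the spirit of the classical convergence theory for $P$-regular splittings, cf.\ \cite{Ortega}.

The remainder of the article is organised as follows. Sections~\ref{sec:model} and~\ref{sec:disc} set out the model problem and the DGFEM. Section~\ref{sec:analysis} contains the proof and its consequence for convergence, followed by a condensed treatment of the mono-energetic variant considered in \cite{HHR}. Section~\ref{sec:concl} concludes.

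\section{Model Problem}\label{sec:model}

We work in the setting of \cite{HHR}. Let $\Omega\subset\mathbb{R}^d$, $d\in\{2,3\}$, be a bounded Lipschitz domain, $\Sph$ the unit sphere in $\mathbb{R}^d$, and $\En=[E_{\min},E_{\max}]$ an interval of energies. Put $\D=\Omega\times\Sph\times\En$, and abbreviate $y=(\bmu,E)$ and $y'=(\bmu',E')$. We seek $u:\D\to\mathbb{R}$ with
\[
\bmu\cdot\nabla_\x u+(\alpha+\beta)u=S[u]+f\quad\text{in }\D,
\]
and with $u=g_D$ on the inflow boundary. Here $\alpha=\alpha(\x,E)\ge0$ is the absorption cross-section and
\[
S[u](\x,y)=\int_{\Sph\times\En}\theta(\x,y'\to y)\,u(\x,y')\dd y',
\]
where the kernel $\theta(\x,y'\to y)=\theta(\x,\bmu'\cdot\bmu,E'\to E)$ is non-negative. The functions $\beta$ and $\gamma$ are the two marginals of the kernel:
\begin{equation}\label{eq:marginals}
\beta(\x,E')=\int_{\Sph\times\En}\theta(\x,y'\to y)\dd y,\qquad
\gamma(\x,E)=\int_{\Sph\times\En}\theta(\x,y'\to y)\dd y'.
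\end{equation}
By rotational invariance, neither depends on direction.

Throughout, the data are taken to be integrable, so that the forms below are finite. As in \cite{HHR}, we assume that the \emph{effective absorption} is uniformly positive:
\begin{equation}\label{eq:abar}
\abar:=\alpha+\tfrac12(\beta-\gamma)\ge\alpha_0>0 .
\end{equation}
The further assumption made there, that particles cannot gain energy, will not be used.

\section{Discretisation}\label{sec:disc}

Let $\T$ be a finite partition of $\Omega$ into Lipschitz (for example, polytopic) elements $\kappa$ with outward unit normals $\n$. For a given $\bmu$, let $\partial_-\kappa$ and $\partial_+\kappa$ be the parts of $\partial\kappa$ on which $\bmu\cdot\n<0$ and $\bmu\cdot\n\ge0$, respectively. The traces of $v$ from inside and outside $\kappa$ are written $v^+$ and $v^-$.

Let $\V_\Omega$ be a space of discontinuous piecewise polynomials of bounded degree on $\T$, and set $\V=\V_\Omega\otimes\V_\Sph\otimes\V_\En$. In \cite{HHR}, $\V_\Sph$ and $\V_\En$ consist of piecewise polynomials on a cube-sphere mesh and on energy groups, respectively. For our purposes they may be any finite-dimensional subspaces of $L_\infty(\Sph)$ and $L_\infty(\En)$.

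The DGFEM solution $u_h\in\V$ satisfies
\begin{equation}\label{eq:dg}
a(u_h,v)=s(u_h,v)+\ell(v)\qquad\forall v\in\V,
\end{equation}
where
\begin{align*}
a(w,v)&=\int_{\Sph\times\En}\sum_{\kappa\in\T}\bigg[\int_\kappa\big(-w\,\bmu\cdot\nabla_\x v+(\alpha+\beta)wv\big)\dd\x\\
&\hspace{5em}+\int_{\partial_+\kappa}|\bmu\cdot\n|\,w^+v^+\dd s-\int_{\partial_-\kappa\setminus\partial\Omega}|\bmu\cdot\n|\,w^-v^+\dd s\bigg]\dd y,\\
s(w,v)&=\int_\D S[w]\,v\dd\x\dd y,\\
\ell(v)&=\int_{\Sph\times\En}\sum_{\kappa\in\T}\bigg[\int_\kappa fv\dd\x+\int_{\partial_-\kappa\cap\partial\Omega}|\bmu\cdot\n|\,g_Dv^+\dd s\bigg]\dd y .
\end{align*}

\section{Analysis of Iterative Solvers}\label{sec:analysis}

For a weight $\sigma\ge0$ we write $\|v\|_\sigma=\|\sqrt{\sigma}\,v\|_{L_2(\D)}$, and for $F\subset\partial\kappa$ we write $|v|_F^2=\int_F|\bmu\cdot\n|\,v^2\dd s$. With
\[
J(v)=\frac12\int_{\Sph\times\En}\sum_{\kappa\in\T}\Big(|v^+-v^-|^2_{\partial_-\kappa\setminus\partial\Omega}+|v^+|^2_{\partial\kappa\cap\partial\Omega}\Big)\dd y,
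\]
the two norms of \cite{HHR} are given by
\[
\tn{v}_a^2=\|v\|_{\alpha+\beta}^2+J(v),\qquad \tn{v}_{DG}^2=\|v\|_{\abar}^2+J(v).
\]
Their weights differ by $\frac12(\beta+\gamma)$, and therefore
\begin{equation}\label{eq:norms}
\tn{v}_{DG}^2=\tn{v}_a^2-\tfrac12\big(\|v\|_\beta^2+\|v\|_\gamma^2\big)\le\tn{v}_a^2-\|v\|_\beta\|v\|_\gamma .
\end{equation}

We need two standard facts, both of which are also used in \cite{HHR}. They are the energy identity for the upwind method, cf.\ \cite{JP}, and the Schur test. We include their proofs so that the argument is self-contained.

\begin{lemma}\label{lem:basic}
For all $w,v\in\V$, we have $a(v,v)=\tn{v}_a^2$ and $s(w,v)\le\|w\|_\beta\|v\|_\gamma$.
\end{lemma}

\begin{proof}
Fix $y$. By the divergence theorem,
\[
-\int_\kappa v\,\bmu\cdot\nabla_\x v\dd\x+|v^+|^2_{\partial_+\kappa}=\tfrac12|v^+|^2_{\partial\kappa}.
\]
An interior face point with $\bmu\cdot\n\neq0$ is an inflow point for exactly one of its two elements. On summing over $\kappa$, the face terms of $a(v,v)$ at such a point therefore combine to
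\[
|\bmu\cdot\n|\big(\tfrac12(v^+)^2+\tfrac12(v^-)^2-v^+v^-\big)=\tfrac12|\bmu\cdot\n|\,(v^+-v^-)^2 .
\]
On $\partial\Omega$ there remains $\frac12|\bmu\cdot\n|(v^+)^2$. Integrating in $y$ gives the identity.

For the inequality, let $\dd\nu=\theta(\x,y'\to y)\dd\x\dd y'\dd y$. By the Cauchy--Schwarz inequality and \eqref{eq:marginals},
\[
s(w,v)=\int w(\x,y')\,v(\x,y)\dd\nu\le\Big(\int w(\x,y')^2\dd\nu\Big)^{\frac12}\Big(\int v(\x,y)^2\dd\nu\Big)^{\frac12}=\|w\|_\beta\|v\|_\gamma .\qedhere
\]
\end{proof}

\subsection{Source iteration}

Starting from any $u_h^{(0)}\in\V$, source iteration defines $u_h^{(n+1)}\in\V$, $n\ge0$, by
\begin{equation}\label{eq:si}
a(u_h^{(n+1)},v)=s(u_h^{(n)},v)+\ell(v)\qquad\forall v\in\V .
\end{equation}
Each step is uniquely solvable, since $a$ is positive definite by Lemma~\ref{lem:basic}. We write $e^{(n)}=u_h-u_h^{(n)}$ for the solver error, and set
\[
q_\beta=\sup\frac{\beta}{\alpha+\beta},\qquad q_\gamma=\sup\frac{\gamma}{\alpha+\beta},\qquad r_\beta=\sup\frac{\beta}{\abar},\qquad r_\gamma=\sup\frac{\gamma}{\abar},
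\]
with suprema over $\Omega\times\En$. By \eqref{eq:abar}, $q_\beta\le1$ and $q_\gamma\le2$. The constants $r_\beta$ and $r_\gamma$ are finite whenever $\beta$ and $\gamma$ are bounded.

The following result is \cite[Theorem~3]{HHR}, strengthened by the middle term of \eqref{eq:apost}.

\begin{theorem}\label{thm:main}
Assume $\theta\ge0$ and \eqref{eq:abar}. Let $u_h$ solve \eqref{eq:dg} and let $u_h^{(n)}$ be given by \eqref{eq:si}. Then, for all $n\ge0$,
\begin{equation}\label{eq:contr}
\tn{e^{(n+1)}}_a\le\sqrt{q_\beta q_\gamma}\;\tn{e^{(n)}}_a ,
\end{equation}
and, whenever the constant $r_\gamma$ is finite,
\begin{equation}\label{eq:apost}
\tn{e^{(n+1)}}_{DG}\le\sqrt{r_\gamma}\,\big(\|e^{(n)}\|_\beta-\|e^{(n+1)}\|_\beta\big)\le\sqrt{r_\gamma}\;\|u_h^{(n+1)}-u_h^{(n)}\|_\beta .
\end{equation}
\end{theorem}

\begin{proof}
Put $w=e^{(n)}$ and $v=e^{(n+1)}$. The case $v=0$ is trivial, so let $v\ne0$. Subtracting \eqref{eq:si} from \eqref{eq:dg} gives $a(v,v)=s(w,v)$, and so Lemma~\ref{lem:basic} yields
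\begin{equation}\label{eq:key}
\tn{v}_a^2\le\|w\|_\beta\|v\|_\gamma .
\end{equation}
The right-hand side is at most $\sqrt{q_\beta q_\gamma}\,\tn{w}_a\tn{v}_a$, which proves \eqref{eq:contr}. Inserting \eqref{eq:key} into \eqref{eq:norms}, we obtain
\begin{equation}\label{eq:key2}
\tn{v}_{DG}^2\le\big(\|w\|_\beta-\|v\|_\beta\big)\|v\|_\gamma .
\end{equation}
In particular, the bracket is positive. As $\|v\|_\gamma\le\sqrt{r_\gamma}\,\tn{v}_{DG}$, dividing by $\tn{v}_{DG}$ gives the first inequality in \eqref{eq:apost}. The second is the triangle inequality.
\end{proof}

\begin{remark}
The coercivity of $a-s$ is not needed even for the existence of $u_h$. If $v\in\V$ solves \eqref{eq:dg} with $\ell=0$, then \eqref{eq:key} and \eqref{eq:key2} hold with $w=v$, and hence $v=0$. Since $\V$ is finite-dimensional, \eqref{eq:dg} is uniquely solvable.
\end{remark}

\begin{remark}
The kernel enters only through the non-negative measure $\nu$ and its marginals $\beta$ and $\gamma$. The proof therefore also covers kernels containing a Dirac distribution, such as the Compton scattering model in \cite{HHR}, provided these marginals are integrable functions satisfying \eqref{eq:abar}.
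\end{remark}

The estimate \eqref{eq:contr} implies convergence when the poly-energetic scattering ratio $\sqrt{q_\beta q_\gamma}$ is less than one. The middle term of \eqref{eq:apost} removes this restriction.

\begin{corollary}\label{cor:conv}
Under the hypotheses of Theorem~\ref{thm:main}, suppose that $r_\beta$ and $r_\gamma$ are finite, and let
\[
\rho=\frac{\sqrt{r_\beta r_\gamma}}{1+\sqrt{r_\beta r_\gamma}}<1 .
\]
Then, for all $n\ge0$,
\[
\|e^{(n+1)}\|_\beta\le\rho\,\|e^{(n)}\|_\beta,\qquad \tn{e^{(n+1)}}_{DG}\le\sqrt{r_\gamma}\,\rho^{\,n}\,\|e^{(0)}\|_\beta .
\]
\end{corollary}

\begin{proof}
By \eqref{eq:apost},
\[
\|e^{(n+1)}\|_\beta\le\sqrt{r_\beta}\,\tn{e^{(n+1)}}_{DG}\le\sqrt{r_\beta r_\gamma}\,\big(\|e^{(n)}\|_\beta-\|e^{(n+1)}\|_\beta\big),
\]
which rearranges to the first claim. The second follows from the first, because \eqref{eq:apost} also gives $\tn{e^{(n+1)}}_{DG}\le\sqrt{r_\gamma}\,\|e^{(n)}\|_\beta$.
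\end{proof}

\begin{remark}
For mono-energetic problems, $\gamma=\beta$ and $\abar=\alpha$, so $\rho$ is exactly the scattering ratio $\sup\beta/(\alpha+\beta)$. For poly-energetic problems, $\sqrt{q_\beta q_\gamma}$ may exceed one, even if particles only lose energy. For example, take $\En=[1,3]$. Let $\theta=4/|\Sph|$ for $E<2<E'$ and $\theta=0$ otherwise, and let $\alpha=3$ for $E<2$ and $\alpha=0$ for $E>2$. Then $\abar\ge1$ and $q_\beta q_\gamma=\frac43$, whereas $r_\beta=2$, $r_\gamma=4$ and $\rho<0.74$.
\end{remark}

\subsubsection{Generalised source iteration for mono-energetic problems}

For completeness, we also prove the companion result \cite[Theorem~7]{HHR}. Here the argument is a condensed form of the original one, and we claim no new idea.

Drop the energy variable, so that $\gamma=\beta$ and $\abar=\alpha$, and let $m(w,v)=\int_\D\beta wv\dd\x\dd\bmu$. Given $0<\omega<1$, put $k=s-\omega m$ and consider the iteration
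\begin{equation}\label{eq:gsi}
(a-\omega m)(u_h^{(n+1)},v)=k(u_h^{(n)},v)+\ell(v)\qquad\forall v\in\V .
\end{equation}
By Lemma~\ref{lem:basic},
\[
(a-\omega m)(v,v)=\|v\|^2_{\alpha+(1-\omega)\beta}+J(v)=:\tn{v}_{a,\omega}^2,
\]
so each step is uniquely solvable.

As in \cite{HHR}, suppose that $\theta=\sum_{j\ge0}\theta_j(\x)P_j(\bmu\cdot\bmu')$. The Legendre polynomial $P_j$ is normalised there to be the kernel of the $L_2(\Sph)$-orthogonal projection $\Pi_j$ onto spherical harmonics of degree $j$. For $d=2$, Fourier modes take their place. In other words, $S=\sum_j\theta_j(\x)\Pi_j$ at each $\x$. Set
\[
r(\theta,\omega)=\sup_{j\ge0}\ \sup_{\beta(\x)>0}\Big|\frac{\theta_j(\x)}{\beta(\x)}-\omega\Big|,\qquad q_{\beta,\omega}=\sup_\Omega\frac{\beta}{\alpha+(1-\omega)\beta}.
\]

\begin{theorem}\label{thm:gsi}
In this mono-energetic setting, the errors $e^{(n)}=u_h-u_h^{(n)}$ of the iteration \eqref{eq:gsi} satisfy, for all $n\ge0$,
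\[
\tn{e^{(n+1)}}_{a,\omega}\le r(\theta,\omega)\,q_{\beta,\omega}\,\tn{e^{(n)}}_{a,\omega},
\]
and, whenever the constant $r_\beta$ is finite,
\[
\tn{e^{(n+1)}}_{DG}\le r(\theta,\omega)\sqrt{r_\beta}\;\|u_h^{(n+1)}-u_h^{(n)}\|_\beta .
\]
\end{theorem}

\begin{proof}
At each $\x$, we have $S-\omega\beta=\sum_j(\theta_j-\omega\beta)\Pi_j$, which vanishes if $\beta(\x)=0$. By Parseval's identity, this operator has norm at most $r(\theta,\omega)\beta(\x)$ on $L_2(\Sph)$. Hence
\[
k(w,v)\le r(\theta,\omega)\|w\|_\beta\|v\|_\beta\qquad\forall w,v\in\V .
\]
Now take $w=e^{(n)}$ and $v=e^{(n+1)}$. Subtracting \eqref{eq:gsi} from \eqref{eq:dg} gives $\tn{v}_{a,\omega}^2=k(w,v)$, and the first bound follows from $\|\cdot\|_\beta\le\sqrt{q_{\beta,\omega}}\,\tn{\cdot}_{a,\omega}$. Since $k(v,v)\le(1-\omega)\|v\|_\beta^2$ by Lemma~\ref{lem:basic}, we also have
\[
\tn{v}_{DG}^2=k(w,v)-(1-\omega)\|v\|_\beta^2\le k(w-v,v)\le r(\theta,\omega)\sqrt{r_\beta}\,\|w-v\|_\beta\,\tn{v}_{DG},
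\]
which is the second bound.
\end{proof}

\section{Conclusions}\label{sec:concl}

We have derived both error bounds of \cite{HHR} for poly-energetic source iteration from the single inequality \eqref{eq:key}, with unchanged constants and without the coercivity theorem for the full Boltzmann form. The same inequality shows that, for a non-negative kernel and bounded cross-sections, uniformly positive effective absorption is enough for geometric convergence at a rate independent of the discretisation.

\begin{thebibliography}{99}

\bibitem{AL} M.~L. Adams and E.~W. Larsen, ``Fast iterative methods for discrete-ordinates particle transport calculations,'' \emph{Prog. Nucl. Energy}, vol.~40, pp.~3--159, 2002.

\bibitem{ES} H.~Egger and M.~Schlottbom, ``An $L^p$ theory for stationary radiative transfer,'' arXiv:1304.6504, 2013.

\bibitem{BGSS} J.~C.~H. Blake, I.~G. Graham, F.~Scheben, and A.~Spence, ``The radiative transport equation with heterogeneous cross-sections,'' arXiv:1903.08623, 2019.

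\bibitem{ALP} B.~S. Ashby, A.~Lukyanov, and T.~Pryer, ``Characteristic sweeps and source iteration for charged-particle transport with continuous slowing-down and angular scattering,'' arXiv:2602.07857, 2026.

\bibitem{CEMP} A.~Calloo, M.~Evans, F.~Madiot, and T.~Pryer, ``Transport-matched penalties for diffusion synthetic acceleration of polytopic discontinuous Galerkin discretisations,'' arXiv:2608.28022, 2026.

\bibitem{HHR} P.~Houston, M.~E. Hubbard, and T.~J. Radley, ``Analysis of iterative methods for the linear Boltzmann transport equation,'' arXiv:2310.14333, 2023. Published as ``Iterative solution methods for high-order/$hp$--DGFEM approximation of the linear Boltzmann transport equation,'' \emph{Comput. Math. Appl.}, 2024. Theorem numbers refer to the arXiv version.

\bibitem{HHRSW} P.~Houston, M.~E. Hubbard, T.~J. Radley, O.~J. Sutton, and R.~S.~J. Widdowson, ``Efficient high-order space-angle-energy polytopic discontinuous Galerkin finite element methods for linear Boltzmann transport,'' \emph{J. Sci. Comput.}, vol.~100, article~52, 2024.

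\bibitem{Ortega} J.~M. Ortega, \emph{Numerical Analysis: A Second Course}. Academic Press, 1972.

\bibitem{JP} C.~Johnson and J.~Pitk\"aranta, ``An analysis of the discontinuous Galerkin method for a scalar hyperbolic equation,'' \emph{Math. Comp.}, vol.~46, pp.~1--26, 1986.

\end{thebibliography}

\end{document}
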